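# The worst-case level of the 95% interval for Turing's formula under a divergent variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Huang introduced a normal confidence interval for the sample coverage under a fixed distribution $\{p_k\}$. This paper asks how wrong that interval can be when normality fails. The only assumption is that the expected number of categories seen once or twice tends to infinity. The smallest possible lower limit of the level of the nominal 95% interval is then $0.8381\ldots$, and a closed formula gives the answer at every nominal level of 95% or more. The critical value that guarantees 95% in the limit is $4.188\ldots$. The possible subsequential limit laws of the studentised error are the centred infinitely divisible laws with no negative jumps and variance at most one, and a single fixed distribution produces all of them. The main step is a sharp two-sided Chebyshev inequality for these laws at thresholds of at least $\sqrt{3.84}$.

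**Keywords:** Turing's formula; confidence level; infinitely divisible law; Chebyshev inequality

**AMS Subject Classifications:** Primary: 62G15, 62G20; Secondary: 60E07, 60E15

## 1. Introduction

Let $\{p_k;k\ge1\}$ be a probability distribution, and let $X_k$ be the count of category $k$ in an iid sample of size $n$. Write $N_j=\sum 1[X_k=j]$ and $\pi_0=\sum p_k1[X_k=0]$. Turing's formula $T=N_1/n$, published by Good [1], estimates $\pi_0$. Equivalently, $C'=1-T$ estimates the coverage $C=1-\pi_0$. Put

$$V_n=N_1+2N_2,\qquad R_n=\frac{n(C'-C)}{\sqrt{V_n}},\qquad I_n(y,z)=\Big[T-\frac{y\sqrt{V_n}}n,\ T+\frac{z\sqrt{V_n}}n\Big],$$

with $R_n=0$ if $V_n=0$. When $V_n>0$, the interval contains $\pi_0$ exactly when $-y\le R_n\le z$. We call $P(\pi_0\in I_n(y,z))$ its *level*.

Esty [2] proved a normal law for $C'-C$ when the distribution varies with $n$. Zhang and Huang [3] proved one for a fixed distribution and proposed the interval $I_n(z_{\alpha/2},z_{\alpha/2})$. Zhang and Zhang [4] found a necessary and sufficient condition for normality, and Chang and Grabchak [5] extended it to higher orders. Both papers also give Poisson limits in a regime of bounded variance. Other intervals come from concentration inequalities, as in Ben-Hamou, Boucheron and Ohannessian [6]. Chang, Grabchak and Zhang [7] survey the available intervals and compare them by simulation.

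The normality conditions involve the unknown $p_k$, whereas a user of the interval may know only that $V_n$ is large. We ask what level such a user is guaranteed. For $z>0$, let $\mu(z)\in(0,1)$ solve $(1-\mu)/\sqrt\mu=z$, so that

$$\mu(z)=\frac4{\big(z+\sqrt{z^2+4}\,\big)^2}.$$

Three facts are proved.

1. Among fixed distributions with $E(V_n)\to\infty$, the subsequential limit laws of $R_n$ are exactly the centred infinitely divisible laws with no negative jumps and variance at most one.
2. For $z\ge\sqrt{3.84}$, the minimum over these distributions of $\liminf P(\pi_0\in I_n(z,z))$ is $e^{-\mu(z)}$. This covers the 95% interval, since $z_{0.025}^2=3.841\ldots$.
3. For the same $z$, the supremum over all $n$ and all distributions of the probability that the interval misses while $V_n\ge L$ tends to $1-e^{-\mu(z)}$ as $L\to\infty$.

The second fact needs a sharp inequality for two tails at once. A one-sided comparison with the same extremal Poisson law, for jumps of bounded size, appears in [8, Section 4.4], and the one-sided bound is not claimed as new here. The new point is that adding the second tail does not increase the bound. To prove this, we show that the small jumps needed to create a left tail take more probability from the right tail than they add on the left.

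One ingredient is a Poisson form of the theorem of Vlassis and Thomas [9], which settled a conjecture of Gaffke. That theorem was used to obtain sharp tail bounds under constraints on means by Fu et al. [10] and by Nie and Wei [11].

Section 2 describes what replaces the normal limit. Section 3 collects the preliminary lemmas, Section 4 gives the main results, and Section 5 contains concluding remarks. The longer proofs are in Appendix A.

## 2. A note on the Lindeberg condition

Let $\lambda_k=np_k$ and $s_n^2=\sum(\lambda_k+\lambda_k^2)e^{-\lambda_k}$.

**CONDITION 2.1** $s_n\to\infty$.

This is equivalent to $E(V_n)\to\infty$ [4, Remark 3]. Define a probability measure on $[0,\infty)$ by

$$G_n=s_n^{-2}\sum e^{-\lambda_k}\big(\lambda_k\delta_0+\lambda_k^2\delta_{\lambda_k/s_n}\big).$$

The Lindeberg condition of [4] says that $G_n\to\delta_0$ weakly. For a fixed distribution under Condition 2.1, it is equivalent to $R_n\xrightarrow{D}N(0,1)$ [4, Corollary 1].

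To describe the other limits, let $G$ be a finite measure on $[0,\infty)$ with total mass $|G|$. Let $\xi_G$ have the law given by Kolmogorov's formula

$$E e^{it\xi_G}=\exp\int\frac{e^{itx}-1-itx}{x^2}\,G(dx).\tag{2.1}$$

Here and below, integrands are extended to $x=0$ by continuity. The variable $\xi_G$ is infinitely divisible, with mean zero, variance $|G|$ and no negative jumps. Let $\mathcal L$ be the class of these laws with $|G|\le1$.

The measures with $|G|\le1$ form a compact metrisable space under vague convergence. The finitely supported probability measures on $(0,\infty)$ are dense in it. The integrand in (2.1) vanishes at infinity, so the law of $\xi_G$ is continuous on this space.

**LEMMA 2.1** *Let $\{p_k\}$ be allowed to depend on $n$. Suppose that, along a subsequence, $s_n\to\infty$, $s_n^2/n\to0$ and $G_n\to G$ vaguely. Then, along that subsequence, $V_n/s_n^2\to1$ in probability and $R_n\xrightarrow{D}\xi_G$.*

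The proof is in Appendix A. For a fixed distribution, $s_n^2/n=\sum p_k(1+\lambda_k)e^{-\lambda_k}\to0$ by dominated convergence, as in [3, Lemma 2.1].

*Remark 2.1* The worst case can be pictured as follows; compare [4, Example 3]. Take about $\mu e^\lambda$ categories of probability $\lambda/n$, with $\lambda$ large. The number $\Pi$ of them that are missed is nearly Poisson with mean $\mu$, while $N_1\approx\mu\lambda$ and $2N_2\approx\mu\lambda^2$. Thus $R_n\approx(\Pi-\mu)/\sqrt\mu$. If $\mu<\mu(z)$, one missed category puts $\pi_0$ above the interval.

## 3. Preliminary results

Throughout, $\mathcal E,\mathcal E',\mathcal E_1,\mathcal E_2,\ldots$ are independent standard exponential variables. The first lemma records standard facts.

**LEMMA 3.1** *Let $h$ be the density of $W=\sum_{i\le j}w_i\mathcal E_i$, where $j\ge1$ and all $w_i>0$. Let $g$ be the density of $W+w\mathcal E$, where $w>0$. On $(0,\infty)$,*

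$$h=g+wg',\qquad (g/h)'>0,\qquad(\ln g)''<0.$$

*Proof* Differentiating the convolution gives the first identity. Also

$$\Big(\frac gh\Big)'(u)=\frac{h(0+)e^{-u/w}}{wh(u)}+\int_0^u\frac{h(u-t)}{h(u)}\big[(\ln h)'(u-t)-(\ln h)'(u)\big]\frac{e^{-t/w}}w\,dt.$$

For $j=1$ the first term is positive and the second is zero. For $j\ge2$ the first is zero and the second is positive by induction. The last assertion follows from $(\ln g)'=(h/g-1)/w$. ■

The next lemma is the Poisson form of the theorem of [9]. Appendix A gives a complete proof, adapted from their idea of inserting a variable into a chain.

**LEMMA 3.2** *Let $S$ be compound Poisson, with a Lévy measure $\nu$ of finite support $\mathcal X\subset(0,\infty)$. Let $f>0$ on $\mathcal X$, $m=\int f\,d\nu$ and $L>0$. There are $x_1,\ldots,x_r\in\mathcal X$ with $\sum x_i\ge L$ and*

$$P(S\ge L)\le P\Big(\sum f(x_i)\mathcal E_i\le m\Big).$$

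We apply it with a function that is first exponential and then linear. For $0<\mu<1$, put

$$H_\mu=\ln(1/\mu)-1+\mu,\qquad f_\mu(x)=\int_0^x\min(e^t,1/\mu)\,dt.$$

The function $f_\mu$ is convex and equals $(x-H_\mu)/\mu$ for $x\ge\ln(1/\mu)$.

**LEMMA 3.3** *For all $r\ge1$ and $x_1,\ldots,x_r\ge0$,*

$$P\Big(\sum f_\mu(x_i)\mathcal E_i\le\sum x_i-H_\mu\Big)\le1-e^{-\mu}.$$

The proof is in Appendix A. Next let $\gamma_\mu=2H_\mu/(1-\mu)$ and

$$F_\mu(t)=\min\Big\{1,\frac{\mu(e^{\gamma_\mu t}-1)}{1-\mu}\Big\},\qquad d_\mu(u)=1-2u^2\int_0^{1/u}F_\mu(t)\,dt,$$

with $d_\mu(\infty)$ defined as the limit. Differentiation shows that

$$f_\mu(\gamma_\mu t)-\gamma_\mu t=\frac{2H_\mu}\mu\int_0^tF_\mu.\tag{3.1}$$

Let $\omega$ be the continuous function on $(0,\infty]$ that is $0$ up to $1.1$, is $2/3$ at $2$, is $1$ from $3.35$ on, and is linear between these points.

**LEMMA 3.4** (1) *$d_\mu(u)\ge0$ for $0<u\le\infty$, with equality only at $u=1$.*

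(2) *$d_\mu\ge0.4\,\omega$ if $\mu\le0.1766$, and $d_\mu\ge0.445\,\omega$ if $\mu\le1/7$.*

The proof is in Appendix A. The next lemma says that a large right tail forces the jumps to be close to one particular size.

**LEMMA 3.5** *Let $z>0$, $0<\mu<1$ and $a=z/(1-\mu)$. If $P(\xi_G\ge z)\ge1-e^{-\mu}$, then*

$$\int d_\mu(a/x)\,G(dx)\le|G|-\frac{z^2\mu}{(1-\mu)^2}.$$

*Proof* We first show that, for every finite $G$, every $\mu\in(0,1)$ and every $\theta>0$,

$$P\Big(\theta\xi_G>H_\mu+\int\frac{f_\mu(\theta x)-\theta x}{x^2}\,G(dx)\Big)\le1-e^{-\mu}.\tag{3.2}$$

By scaling we may take $\theta=1$. Suppose that $G$ has finite support in $(0,\infty)$, and let $\nu=x^{-2}G$. Then $\xi_G=S-\int x\,d\nu$, and the event is $\{S>H_\mu+m\}$ with $m=\int f_\mu\,d\nu$. Apply Lemma 3.2 with $L=H_\mu+m$. The resulting $x_i$ satisfy $m\le\sum x_i-H_\mu$, so Lemma 3.3 gives (3.2). The general case follows by weak approximation of $G$, since the integrand is bounded and continuous and the event is defined by a strict inequality.

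Now use (3.2) with $\mu'<\mu$ in place of $\mu$. The hypothesis forces

$$\theta z\le H_{\mu'}+\int\frac{f_{\mu'}(\theta x)-\theta x}{x^2}\,G(dx).$$

Let $\mu'\uparrow\mu$, and take $\theta=2H_\mu/z=\gamma_\mu/a$. By (3.1),

$$H_\mu\le\frac{H_\mu}{\mu a^2}\int\big(1-d_\mu(a/x)\big)\,G(dx),$$

which is the assertion. ■

For the left tail, put $B(y)=\dfrac2{3y}e^{-y^2/2}$.

**LEMMA 3.6** *If $|G|\le1$ and $y>\sqrt{3.8}$, then $P(\xi_G\le-y)\le B(y)$.*

The last lemma says that a left tail needs small jumps or a Gaussian part.

**LEMMA 3.7** *Let $|G|\le1$, $a\ge y\ge\sqrt{3.84}$ and $\epsilon=\int\omega(a/x)\,G(dx)$.*

(1) *$P(\xi_G\le-y)\le B(y)\,\epsilon$.*

(2) *If also $ay\ge4.48$ and $\epsilon\le0.64$, then $P(\xi_G\le-y)\le0.78\,B(y)\,\epsilon$.*

Lemmas 3.6 and 3.7 are proved in Appendix A.

## 4. Main results

**THEOREM 4.1** (1) *For a fixed $\{p_k\}$ satisfying Condition 2.1, the sequence $R_n$ is tight and all its subsequential limit laws belong to $\mathcal L$.*

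(2) *There is a fixed $\{p_k^*\}$ satisfying Condition 2.1 under which every law in $\mathcal L$ is a subsequential limit law of $R_n$.*

The second part is an analogue of Doeblin's universal laws [12, Section XVII.9], and uses the same device of widely separated scales.

*Proof* Part (1) follows from Lemma 2.1 and vague compactness.

For (2), choose finitely supported probability measures $G^{(j)}$ on $(0,\infty)$ such that every $G$ with $|G|\le1$ is the vague limit of a subsequence.

Begin with categories of probabilities $b_k=e^{-\sqrt k}/8$, whose sum is at most $1/4$. For an integer $i$, the number of $k$ with $e^{-i-1}<nb_k\le e^{-i}$ is $2(\ln(n/8)+i)_++O(1)$. Hence these categories contribute a quantity of exact order $\ln n$ to $s_n^2$. This ensures Condition 2.1.

We now add blocks of categories and choose integers $1=n_0<n_1<\cdots$ inductively. Write $G^{(j)}=\sum_ic_i\delta_{x_i}$ and $S_j=(\ln n_j)^{3/4}$. For each $i$, block $j$ has $\lceil c_ix_i^{-2}e^{x_iS_j}\rceil$ categories of probability $x_iS_j/n_j$. With $j$ fixed and $n=n_j\to\infty$:

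- the total probability of block $j$ tends to zero;
- its $i$th group has $\sum\lambda_k^2e^{-\lambda_k}\sim c_iS_j^2$ and $\sum\lambda_ke^{-\lambda_k}=O(S_j)$;
- the initial categories and the earlier blocks contribute $O(\ln n_j)=o(S_j^2)$ to $s_n^2$.

Thus $G_{n_j}\to G^{(j)}$, uniformly over all ways of adding further categories that contribute at most $2$ to $s_{n_j}^2$. Fix a metric for vague convergence. Choose $n_j$ so large that the distance between these two measures is below $1/j$ for all such additions, and that block $j$ has probability at most $2^{-j-2}/n_{j-1}$.

Finally, add one category carrying the remaining probability. Since $(\lambda+\lambda^2)e^{-\lambda}\le\min(1,\lambda)$, this category and the blocks after the $j$th contribute at most $2$ to $s_{n_j}^2$. Lemma 2.1 completes the proof. ■

We allow unequal critical values, subject to the following restriction.

**CONDITION 4.1** $\sqrt{3.84}\le y\le z$ and $z^2B(y)\le0.192$.

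Every pair $y=z\ge\sqrt{3.84}$ satisfies it, because $z^2B(z)$ decreases for $z>1$ and equals $0.1915\ldots$ at $\sqrt{3.84}$.

**THEOREM 4.2** *Under Condition 4.1, every $\xi$ with law in $\mathcal L$ satisfies*

$$P(\xi\le-y)+P(\xi\ge z)\le1-e^{-\mu(z)}.$$

*Equality holds if and only if $\xi$ has the law of $(\Pi-\mu(z))/\sqrt{\mu(z)}$, where $\Pi$ is Poisson with mean $\mu(z)$.*

*Proof* Let $\xi=\xi_G$, $p=P(\xi\le-y)$ and $q=P(\xi\ge z)$. Put $v(\mu)=\mu/(1-\mu)^2$, and define $D$ by $D(v(\mu))=1-e^{-\mu}$. The claimed bound is $D(z^{-2})$. Since

$$D'(v(\mu))=\frac{e^{-\mu}(1-\mu)^3}{1+\mu},$$

the function $D$ is increasing and concave. We have $\mu(z)\le\mu(\sqrt{3.84})=0.176571\ldots$ and $v(1/7)=7/36$. Direct evaluation gives

$$D'(1/3.84)>0.397,\qquad\frac{D(1/3.84)-D(7/36)}{1/3.84-7/36}>0.435.\tag{4.1}$$

By Lemmas 3.5 and 3.4(1), $q\ge1-e^{-\mu}$ is impossible for $\mu(z)<\mu<1$. Hence $q=1-e^{-\mu}$ for some $\mu\in[0,\mu(z)]$. Let

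$$\Delta=z^{-2}-v(\mu),\qquad a=\frac z{1-\mu},\qquad\epsilon=\int\omega(a/x)\,G(dx).$$

If $\mu>0$, Lemma 3.5 gives

$$\int d_\mu(a/x)\,G(dx)\le z^2\Delta-(1-|G|).\tag{4.2}$$

*Case 1: $\mu=\mu(z)$.* Here $\Delta=0$. By (4.2) and Lemma 3.4(1), $G=\delta_a$, where $a=1/\sqrt\mu$. This is the stated Poisson law. It has $p=0$ and attains the bound.

In the other cases $\Delta>0$, and we show that $p<D(z^{-2})-q$.

*Case 2: $\mu=0$.* Lemma 3.6 gives $p\le0.192z^{-2}$, whereas $D(z^{-2})>0.397z^{-2}$ by (4.1).

*Case 3: $0<\mu\le1/7$ and $\mu<\mu(z)$.* By (4.2) and Lemma 3.4(2), $\epsilon\le z^2\Delta/0.445$. Lemma 3.7(1) gives

$$p\le\frac{0.192}{0.445}\,\Delta<0.432\,\Delta.$$

The slope of a chord of $D$ decreases in each endpoint. Since $v(\mu)\le7/36$ and $z^{-2}\le1/3.84$, Equation (4.1) gives $D(z^{-2})-q>0.435\,\Delta$.

*Case 4: $1/7<\mu<\mu(z)$.* Now $ay\ge3.84\cdot7/6=4.48$. By (4.2) and Lemma 3.4(2),

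$$\epsilon\le\frac{z^2\Delta}{0.4}\le\frac{1-3.84\cdot7/36}{0.4}<0.64.$$

Lemma 3.7(2) gives $p\le0.78\cdot0.192\,\Delta/0.4<0.375\,\Delta$. By (4.1), $D(z^{-2})-q>0.397\,\Delta$. ■

We can now answer the question of Section 1.

**THEOREM 4.3** *Let $y,z$ satisfy Condition 4.1. For every fixed $\{p_k\}$ satisfying Condition 2.1,*

$$\liminf_{n\to\infty}P\big(\pi_0\in I_n(y,z)\big)\ge e^{-\mu(z)}.$$

*Equality holds for the distribution $\{p_k^*\}$ of Theorem 4.1, simultaneously for all such $y$ and $z$.*

*Proof* By Lemma 2.1 and vague compactness, $V_n\to\infty$ in probability. The inequality follows from Theorems 4.1(1) and 4.2, applied to the closed set $(-\infty,-y]\cup[z,\infty)$.

For $0<\mu<\mu(z)$, the standardised Poisson law with parameter $\mu$ belongs to $\mathcal L$. It gives probability $1-e^{-\mu}$ to the open set $(z,\infty)$. Letting $\mu\uparrow\mu(z)$, we find that under $\{p_k^*\}$, for every $z>0$,

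$$\limsup_{n\to\infty} P(R_n>z)\ge1-e^{-\mu(z)}.\tag{4.3}$$

This gives equality. ■

Allowing the distribution to vary with $n$ does not make the worst case any worse.

**THEOREM 4.4** *Under Condition 4.1,*

$$\lim_{L\to\infty}\ \sup_{n,\{p_k\}}P\big(\pi_0\notin I_n(y,z),\ V_n\ge L\big)=1-e^{-\mu(z)},$$

*where the supremum is over all sample sizes and all distributions.*

The proof is in Appendix A.

*Example 4.1* For the interval of [3], Theorem 4.3 gives the following values.

| Nominal level | $z$ | $\mu(z)$ | Worst limiting level |
|---|---|---|---|
| 95% | 1.960 | 0.1765 | 83.8% |
| 99% | 2.576 | 0.1174 | 88.9% |
| 99.9% | 3.291 | 0.0784 | 92.5% |

Conversely, let $0<\alpha\le0.16$ and

$$t_\alpha=\frac{1+\ln(1-\alpha)}{\sqrt{-\ln(1-\alpha)}}.$$

Then $I_n(t_\alpha,t_\alpha)$ has limiting level at least $1-\alpha$ whenever Condition 2.1 holds. By (4.3), no smaller upper critical value has this property, whatever the lower one is.

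The lower critical value can be much smaller than $t_\alpha$. The pairs $(2.23,\,2.76)$, $(2.53,\,4.19)$ and $(3.07,\,9.88)$ satisfy Condition 4.1, and guarantee 90%, 95% and 99% respectively. In particular,

$$\Big[\frac{N_1-2.53\sqrt{N_1+2N_2}}n,\ \ \frac{N_1+4.19\sqrt{N_1+2N_2}}n\Big]$$

has limiting level at least 95% for $\pi_0$ under Condition 2.1 alone.

## 5. Concluding remarks

In the extremal case of Theorem 4.3, every miss has $\pi_0$ above the interval. The sample then appears to cover more of the population than it does.

Condition 2.1 cannot simply be dropped from that theorem. If $p_k$ is proportional to $e^{-k^2}$, then $s_n\to0$ along $n=\lfloor e^{j^2+j}\rfloor$. Along this sequence the interval is $\{0\}$ with probability tending to one, while $\pi_0>0$.

Theorem 4.2 needs the restriction on the sign of the jumps. A symmetric compound Poisson variable with jumps $\pm z$ and variance one has $P(|\xi|\ge z)\ge z^{-2}e^{-1/z^2}$, which exceeds $0.2$ at $z=1.96$.

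It also needs some lower bound on $z$. At $y=z=\sqrt2$, the standardised Poisson law with parameter $2$ gives $0.278\ldots$, whereas $1-e^{-\mu(\sqrt2)}=0.235\ldots$. The smallest admissible $z$ is not determined here. In particular, for the nominal 90% interval, Equation (4.3) shows that the worst limiting level is at most $0.8000\ldots$, but equality is not proved.

Two conjectures are left open.

1. Theorem 4.2 holds for all $y=z\ge z_{0.05}$.
2. Under Condition 2.1, $I_n(1.96,\,4.19)$ has limiting level at least 95%, so that only the upper limit of the usual interval needs to move.

## Appendix A

*Proof of Lemma 2.1* Extend the sample to an infinite iid sequence. Let $Z(j)$ and $V(j)$ be $n\pi_0-N_1$ and $N_1+2N_2$ computed from the first $j$ observations, with the factor $n$ held fixed. Let $J$ be an independent Poisson variable with mean $n$.

At time $J$ the counts are independent Poisson variables. Thus $Z(J)=\sum Y_k$ with independent terms. Here $Y_k$ equals $\lambda_k$ with probability $e^{-\lambda_k}$, equals $-1$ with probability $\lambda_ke^{-\lambda_k}$, and is zero otherwise. The terms are centred, and their variances are at most $1$ and sum to $s_n^2$.

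Write $Ee^{itY_k/s_n}=1+\zeta_k$. Then $\sum|\zeta_k|\le t^2/2$, $\max|\zeta_k|\to0$, and

$$\sum\zeta_k=\int\frac{e^{itx}-1-itx}{x^2}\,G_n(dx)+O(1/s_n).$$

Hence $Z(J)/s_n\xrightarrow{D}\xi_G$. Also $EV(J)=s_n^2$ and $\operatorname{Var}V(J)\le2s_n^2$, so $V(J)/s_n^2\to1$ in probability.

It remains to replace $J$ by $n$. Fix $A$ and let $|j-n|\le A\sqrt n$. A new observation changes $Z$ by $1+\lambda_k$ in absolute value if it falls in an empty category $k$. It changes $Z$ by $1$ if it falls in a category seen once, and otherwise leaves $Z$ unchanged. It changes $V$ by at most $2$, and only if the previous count is at most $2$. So, for an absolute constant $c$ and large $n$,

$$E|Z(j+1)-Z(j)|\le c\sum p_k(1+\lambda_k)e^{-(j-2)p_k},$$
$$E|V(j+1)-V(j)|\le c\sum p_k(1+\lambda_k)^2e^{-(j-2)p_k}.$$

The terms with $\lambda_k>n^{1/4}$ contribute $o(1/n)$. For the others, $e^{-(j-2)p_k}\le2e^{-\lambda_k}$ when $n$ is large. The two bounds are therefore $O(s_n^2/n)$ and $O(s_n^2n^{-3/4})$. Their sums over $|j-n|\le A\sqrt n$ are $O(s_n^2/\sqrt n)=o(s_n)$ and $o(s_n^2)$. Since $P(|J-n|>A\sqrt n)\le A^{-2}$, the lemma follows. ■

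*Proof of Lemma 3.2* Let $S_t$ be the compound Poisson process with Lévy measure $\nu$, and put $g_t(s)=P(s+S_{1-t}<L)$ for $0\le t\le1$. Choose an integer $M$ with $M\min\mathcal X\ge L$. For a word $c=(x_1,\ldots,x_M)\in\mathcal X^M$, let

$$\sigma_j=\sum_{i\le j}x_i,\qquad W_j=\sum_{i\le j}f(x_i)\mathcal E_i,\qquad P_j=P(W_j\le tm<W_{j+1}),$$

and

$$U_c(t)=\sum_{j=0}^{M-1}P_j\,g_t(\sigma_j).$$

Then $U_c(0)=P(S<L)$. Also $U_c(1)=P(W_r>m)$, where $r$ is the first index with $\sigma_r\ge L$. It suffices to prove that $\min_cU_c(t)$ is non-increasing.

Fix $t\in(0,1)$, a word $c$ and a letter $x\in\mathcal X$, and put $w=f(x)$. Let $h_j$ and $\tilde h_j$ be the densities at $tm$ of $W_j$ and $W_j+w\mathcal E$, with $h_0=0$. Let

$$\tilde P_j=P(W_j+w\mathcal E\le tm<W_{j+1}+w\mathcal E),\qquad\rho_j=h_j/\tilde h_j.$$

For $W$ independent of $\mathcal E$, the probability $P(W\le u<W+w\mathcal E)$ is $w$ times the density of $W+w\mathcal E$ at $u$. Applying this with $f(x_{j+1})$ and with $w$ gives

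$$\rho_{j+1}\tilde P_j=P_j,\qquad P_j-\tilde P_j=w(\tilde h_j-\tilde h_{j+1}).\tag{A1}$$

Regard the $h_j$ as functions for a moment. For $j\ge1$ and $s\ge0$, Lemma 3.1 gives

$$\frac{h_{j+1}(tm-s)}{h_{j+1}(tm)}\le\frac{h_j(tm-s)}{h_j(tm)}.$$

Averaging over $s=w\mathcal E$ shows that $0=\rho_0\le\rho_1\le\cdots\le\rho_M$.

For $0\le i<M$, form the word $c(x,i)$ by inserting $x$ after the first $i$ letters of $c$ and deleting the last letter. Since $g_t(\sigma_{M-1}+x)=0$,

$$U_{c(x,i)}=\sum_{j<i}P_jg_t(\sigma_j)+w\tilde h_ig_t(\sigma_i)+\sum_{j=i}^{M-1}\tilde P_jg_t(\sigma_j+x).$$

By (A1),

$$\rho_{j+1}P_j-(\rho_{j+1}-\rho_j)w\tilde h_j=P_j+w(h_j-h_{j+1}).$$

Consequently

$$\sum_{i=0}^{M-1}(\rho_{i+1}-\rho_i)\big(U_c-U_{c(x,i)}\big)=\sum_{j=0}^{M-1}\Big\{w(h_j-h_{j+1})g_t(\sigma_j)+P_j\big[g_t(\sigma_j)-g_t(\sigma_j+x)\big]\Big\}.$$

Integrate with respect to $\nu(dx)$. The right side becomes $U_c'(t)$, because

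$$\frac{dP_j}{dt}=m(h_j-h_{j+1}),\qquad\partial_tg_t(s)=\int[g_t(s)-g_t(s+x)]\,\nu(dx).$$

If $c$ minimises $U_c(t)$, the left side is at most zero. The continuous function $\min_cU_c$ therefore has a non-positive upper right derivative throughout $(0,1)$, and is non-increasing. ■

*Proof of Lemma 3.3* The proof perturbs two weights, in the spirit of Székely and Bakirov [13]. Drop the subscript $\mu$. Write $w_i=f(x_i)$, $W=\sum w_i\mathcal E_i$, $u=\sum x_i-H$ and $\Psi(x)=P(W\le u)$. The function $\Psi$ is continuous on $[0,\infty)^r$.

For $r=1$ the assertion follows from $f(x)\ge(x-H)/\mu$. Suppose that it fails, and take the smallest $r\ge2$ for which it does.

We first control $\Psi$ at infinity by a classical bound [14]. The function $\varphi(s)=\ln P(W>s)$ is concave, since $W$ has a log-concave density. Jensen's inequality gives $\varphi(EW)\ge E\varphi(W)=-1$. As $\varphi(0)=0$, it follows that $P(W\le c\,EW)\le1-e^{-c}$ for $0\le c\le1$. Since $f(x)=x/\mu+O(1)$, we have $u/EW\to\mu$ as $\sum x_i\to\infty$. Hence $\limsup\Psi\le1-e^{-\mu}$ at infinity, and $\Psi$ attains its maximum.

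At a maximum point $u>0$, and all $x_i>0$ by the minimality of $r$. Label the coordinates so that $x_1\ge x_2$. Let $h$, $h^{(i)}$ and $g$ be the densities of $W$, $W+w_i\mathcal E$ and $W+w_1\mathcal E+w_2\mathcal E'$. Put $\ell=(\ln g)'$, and evaluate all these functions at $u$. By Lemma 3.1, $\ell'<0$ and

$$h^{(1)}=g\,(1+w_2\ell),\qquad h^{(2)}=g\,(1+w_1\ell),\qquad h=g\big[(1+w_1\ell)(1+w_2\ell)+w_1w_2\ell'\big].$$

In particular $1+w_i\ell>0$ for $i=1,2$. Laplace transforms show that $\partial P(W\le u)/\partial w_i=-h^{(i)}$ for fixed $u$. Thus $\partial\Psi/\partial x_2=0$ reads $h=f'(x_2)h^{(2)}$. Since $\ell'<0$, this implies

$$\min(1+w_2,1/\mu)=f'(x_2)<1+w_2\ell.\tag{A2}$$

Now replace $(x_1,x_2)$ by $(x_1+\delta,x_2-\delta)$, which leaves $u$ unchanged. With all quantities evaluated at the moved point,

$$\frac{d\Psi}{d\delta}=g\,(1+w_1\ell)(1+w_2\ell)\big[\chi(w_2)-\chi(w_1)\big],\qquad\chi(w)=\frac{\min(1+w,1/\mu)}{1+w\ell}.$$

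If $1+w_2\le1/\mu$ at $\delta=0$, then (A2) gives $\ell>1$. This persists for small $\delta$, and makes $\chi$ strictly decreasing on $(0,\infty)$.

Otherwise $w_2>1/\mu-1$, and (A2) gives $\ell>0$. Both inequalities persist for small $\delta$, and $\chi$ is strictly decreasing on $(1/\mu-1,\infty)$.

Since $w_1>w_2$ for $\delta>0$, in either case $d\Psi/d\delta>0$ for small positive $\delta$. This contradicts maximality. ■

In the next two proofs, $\psi(t)=2(e^t-1-t)/t^2$.

*Proof of Lemma 3.4* The function $F_\mu$ reaches $1$ at $t_\mu=\ln(1/\mu)/\gamma_\mu$. By (3.1), $\int_0^tF_\mu=t-1/2$ for $t\ge t_\mu$. Therefore

$$d_\mu(u)=\begin{cases}(u-1)^2,&u\le1/t_\mu,\\[2pt]1-\kappa_\mu\psi(\gamma_\mu/u),&u\ge1/t_\mu,\end{cases}\qquad\kappa_\mu=\frac{\mu\gamma_\mu}{1-\mu}.$$

(1) Strict convexity of $F_\mu$ on $[0,t_\mu]$ gives $t_\mu-1/2<t_\mu/2$, so $t_\mu<1$. The function $F_\mu(t)-t$ vanishes at $0$, is strictly convex on $[0,t_\mu]$, is positive on $[t_\mu,1)$, and has integral zero over $[0,1]$. It is therefore first negative and then positive on $(0,1)$. It follows that $\kappa_\mu=F_\mu'(0)<1$ and that $\int_0^tF_\mu<t^2/2$ for $0<t<1$. This proves (1) for $1<u\le\infty$. The case $u\le1$ is in the display.

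(2) Let $\mu'<\mu$. Then $\gamma_{\mu'}>\gamma_\mu$, because $\gamma_\mu=2\sum_{j\ge1}(1-\mu)^j/(j+1)$. The ratio $(e^{\gamma_{\mu'}t}-1)/(e^{\gamma_\mu t}-1)$ increases in $t$, so $F_{\mu'}-F_\mu$ is first non-positive and then non-negative. Its integral over $(0,\infty)$ is zero. Hence $d_{\mu'}\ge d_\mu$, and only two values of $\mu$ need checking. To four decimals:

| $\mu$ | $\gamma_\mu$ | $\kappa_\mu$ | $1/t_\mu$ | $d_\mu(2)$ | $d_\mu(3.35)$ |
|---|---|---|---|---|---|
| $0.1766$ | 2.2115 | 0.4743 | 1.2755 | 0.2895 | 0.4015 |
| $1/7$ | 2.5405 | 0.4234 | 1.3055 | 0.3222 | 0.4458 |

For $u\le1/t_\mu$ we have $(u-1)^2\ge0.4(u-1.1)_+\ge0.445\,\omega(u)$. On $[1/t_\mu,\infty)$ the function $d_\mu$ is concave and increasing, since $\psi$ has positive Taylor coefficients. It is therefore enough to check $u=2$ and $u=3.35$, which the table does. ■

*Proof of Lemma 3.6* First let $G$ be a finitely supported probability measure on $(0,\infty)$, and let $y\ge\sqrt{3.8}$. Write $\xi=\xi_G$, $A=\{\xi\le-y\}$, $p=P(A)$ and $A_x=\{-y-x<\xi\le-y\}$.

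A Poisson variable $\Pi$ with mean $\lambda$ satisfies $E[\Pi g(\Pi)]=\lambda Eg(\Pi+1)$. Applying this to the count of each jump size gives the usual covariance identity (see [15]), in the form

$$\int P(A_x)\,\frac{G(dx)}x=-\operatorname{Cov}(\xi,1_A)\ge yp.\tag{A3}$$

Define $\tilde P$ by $d\tilde P=e^{-y\xi-\Lambda}dP$, where $\Lambda=\frac{y^2}2\int\psi(-yx)\,G(dx)$. Under $\tilde P$ the jump counts are again independent and Poisson, with $G$ replaced by $\tilde G=e^{-yx}G$. The identity in (A3) under $\tilde P$ and the Cauchy–Schwarz inequality give

$$\int\tilde P(A_x)\,e^{-yx}\,\frac{G(dx)}x\le\tfrac12|\tilde G|^{1/2}.$$

Let $m(t)=(1-\frac43e^{-t})_+/t$, so that $1/x\le\frac43e^{-yx}/x+y\,m(yx)$. Insert this in (A3). Use $P(A_x)\le e^{\Lambda-y^2}\tilde P(A_x)$ in the first term and $P(A_x)\le p$ in the second. With $k(t)=y^2(1-\psi(-t))$, we obtain

$$p\int\big(1-m(yx)\big)\,dG\le B(y)\Big[|\tilde G|\,e^{-\int k(yx)\,dG}\Big]^{1/2}\le B(y)\int\frac{e^{-yx}+e^{-k(yx)}}2\,dG.$$

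The last step uses the arithmetic–geometric mean inequality and Jensen's inequality.

The function $k(t)=2y^2\int_0^1(1-s)(1-e^{-ts})\,ds$ is concave and increasing, with $k(0)=0$ and $k(1)=y^2(1-2/e)>1$. Hence $k(t)\ge\min(t,1)$. To conclude that $p\le B(y)$, it suffices to show that

$$e^{-\min(t,1)}\le1-m(t).$$

For $t\ge1$ this follows from $m(t)\le(1-e^{-t})/t\le1-e^{-1}$. For $t\le1$ it is equivalent to $(1-t)e^t+t\le4/3$. The left side is largest when $te^t=1$, where it equals $1.3303\ldots$.

By density, $P(\xi_G<-y)\le B(y)$ for all $|G|\le1$ and $y\ge\sqrt{3.8}$. Continuity of $B$ gives the lemma. ■

*Proof of Lemma 3.7* Let $b=1.1/a$, so that $b/y\le1.1/3.84$. If $\epsilon=0$, then $G$ is carried by $\{x\ge1/b\}$, and $\xi_G\ge-b>-y$. So assume $\epsilon>0$, and put

$$\eta=\frac{y-b(1-\epsilon)}\epsilon,\qquad r=\eta\sqrt\epsilon.$$

Since $\epsilon\le1$, we have $\eta\ge y$, and so $\eta a>3.8$. As a function of $\epsilon$, the quantity $r$ satisfies $d\ln r/d\ln\epsilon=b/\eta-1/2<0$ and equals $y$ at $\epsilon=1$. Thus $r\ge y$.

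Let $\phi(x)=\min\{1,(a/x-1.1)_+/2.7\}$, with $\phi(0)=1$. Construct $\xi'$ from $\xi_G$ by keeping the Gaussian part, replacing each jump $x$ by $\phi(x)x$, and centring. The parts removed are non-negative, so

$$\xi_G\ge\xi'-\beta,\qquad\beta=\int\frac{1-\phi}x\,dG,\qquad\tau^2=\operatorname{Var}\xi'=\int\phi^2\,dG.$$

We claim that

$$\frac\eta2\phi^2+\frac{1-\phi}x\le b+\Big(\frac\eta2-b\Big)(2\phi-\phi^2)\le b+\Big(\frac\eta2-b\Big)\omega(a/x).$$

The first inequality is immediate when $\phi$ is $0$ or $1$. Otherwise $1/x=b+2.7\phi/a$, and the difference of the two sides is $(\eta-3.8/a)\phi(1-\phi)\ge0$. The second holds because $\eta>2b$ and because

$$\omega(a/x)=\min\{2\phi,\ 4/9+2\phi/3,\ 1\}$$

is a minimum of three tangents to the concave function $2\phi-\phi^2$.

Integrating and using $|G|\le1$ gives $\eta\tau^2/2+\beta\le\eta\epsilon/2+b(1-\epsilon)$. Hence

$$y-\beta\ge\eta(\epsilon+\tau^2)/2\ge r\tau.$$

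If $\tau=0$, then $\xi_G\ge-\beta>-y$. Otherwise apply Lemma 3.6 to $\xi'/\tau$. In both cases $P(\xi_G\le-y)\le B(r)$.

Finally,

$$\frac{d\ln B(r)}{d\ln\epsilon}=(1+r^2)\Big(\frac12-\frac b\eta\Big)\ge4.84\Big(\frac12-\frac{1.1}{3.84}\Big)>1,$$

so $B(r)/\epsilon$ increases on $(0,1]$. Its value at $\epsilon=1$ is $B(y)$, which proves (1).

If $ay\ge4.48$, then at $\epsilon=0.64$ we have $r/y\ge(1-0.36\cdot1.1/4.48)/0.8>1.139$. At that point

$$\frac{B(r)}{\epsilon B(y)}\le\frac{\exp\{-1.92(1.139^2-1)\}}{0.64\cdot1.139}<0.78.$$

This proves (2). ■

*Proof of Theorem 4.4* The limit exists by monotonicity. It is at least $1-e^{-\mu(z)}$ by Theorem 4.3, since $V_n\to\infty$ in probability under $\{p_k^*\}$.

For the upper bound, take a sequence of values $L\to\infty$, sample sizes and distributions along which the probability tends to this positive limit. We have $V_n\le n$ and $E(V_n)\le e^2s_n^2$. Hence $n\to\infty$, and $s_n\to\infty$ by Markov's inequality. Pass to a subsequence along which $E(N_1)/n\to c_1$, $E(N_2)/n\to c_2$, and $G_n$ converges vaguely.

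Suppose that $c_1=0$. Since $(1-p)^{n-1}-e^{-np}\to0$ uniformly on $[0,1]$, we have $\sum p_ke^{-\lambda_k}\to0$. For every $A>0$,

$$s_n^2/n\le(1+A)\sum p_ke^{-\lambda_k}+(1+A)e^{-A}.$$

Thus $s_n^2/n\to0$, and Lemma 2.1 and Theorem 4.2 give the bound.

Suppose that $0<c_1<1$. Esty's theorem ([2]; see also [4, Equations (1.4) and (1.5)]) states that in this case

$$\frac{n(C'-C)}{\sqrt{V_n-N_1^2/n}}\xrightarrow{D}N(0,1).$$

The variable $R_n$ is this statistic multiplied by a factor in $[0,1]$. Since $N(0,1)\in\mathcal L$, Theorem 4.2 again gives the bound.

Suppose that $c_1=1$. Then $2E(N_2)\le n-E(N_1)=o(n)$, and $V_n/n\to1$ in probability. The indicators $1[X_k=0]$ are negatively correlated, so

$$\operatorname{Var}(n\pi_0)\le n^2\sum p_k^2(1-p_k)^n\le\frac{2n}{n-1}E(N_2)=o(n).$$

Let $N_1^{(i)}$ be the value of $N_1$ with observation $i$ deleted. The difference $N_1-N_1^{(i)}-1$ vanishes when that observation is a singleton, and is otherwise at most $2$ in absolute value. The Efron–Stein inequality gives $\operatorname{Var}N_1\le4(n-E(N_1))=o(n)$. Also

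$$0\le E(N_1-n\pi_0)=\sum np_k^2(1-p_k)^{n-1}\le1.$$

Hence $R_n\to0$ in probability, and the probability of a miss tends to zero. ■
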